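# The Inverse-Ackermann Price of Late Forecasts in Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who links repeated auctions can often collect most of a buyer's expected value, but ex-post participation constraints force him to leave part of it uncollected. We call this part the *shortfall*, and ask how much it grows when the value distributions are announced in $W$ batches rather than all at the start. For one buyer with independent values, we show that the optimal competitive ratio is $\Theta(\alpha(W))$, where $\alpha$ is the inverse Ackermann function. The existing approach, which restarts the optimal mechanism in each batch, has ratio $W$. We also show that if a clairvoyant seller can collect a $1-\varepsilon$ fraction of the welfare, then the best guarantee for a seller with no forecasts is $1-\Theta(\varepsilon\,\alpha(1/\varepsilon))$.

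## 1. Introduction

Dynamic auctions earn more than static ones because the utility a buyer has already received can pay for her entry into later auctions. This accumulated utility is scarce. Selling an item efficiently puts some of it at risk, and whether the risk is worthwhile depends on the items still to come. Optimal dynamic mechanisms are therefore *clairvoyant*: they use the value distributions of all future items (Ashlagi et al., 2016; Mirrokni et al., 2016).

Deng et al. (2020) introduced the *semi-clairvoyant* environment, in which these distributions are revealed in batches $\mathcal B_1,\dots,\mathcal B_W$. Their mechanism runs the optimal auction for each batch separately. With exact forecasts and values in $[0,a_t]$, they bound its regret by $\tilde O(\mathcal V)$, where $\mathcal V=\sum_k(\sum_{t\in\mathcal B_k}a_t^2)^{1/2}$. Each term of $\mathcal V$ bounds, up to logarithms, the expected value that the seller fails to collect in one batch. A clairvoyant seller also fails to collect some value, but he bears this shortfall only once. Must a semi-clairvoyant seller bear it $W$ times? Could a constant number of times suffice?

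In this paper we show that *the right number is $\Theta(\alpha(W))$*. We give a mechanism whose shortfall on every instance is $O(\alpha(W))$ times the clairvoyant optimum (Theorem 4.5). It knows neither the horizon nor the number of batches. We also prove that no mechanism does asymptotically better (Theorem 5.2). Hence the ratio is unbounded, although it grows more slowly than $\log^* W$.

We then apply both arguments to sellers with no forecasts at all. Near full surplus extraction, *the optimal non-clairvoyant guarantee is $1-\Theta(\varepsilon\alpha(1/\varepsilon))$ of the welfare when the clairvoyant seller obtains $1-\varepsilon$* (Theorem 5.3).

### Related Work

The closest work is Deng et al. (2020), from which we take the environment. They also study estimation errors and learning. We assume exact forecasts in order to isolate the cost of their late arrival. We are not aware of earlier work on the competitive ratio for the shortfall.

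**Dynamic Mechanism Design.** Papadimitriou et al. (2016) showed that dynamic auctions can earn arbitrarily more than static ones. Ashlagi et al. (2016) and Mirrokni et al. (2016) characterized the optimal ex-post individually rational mechanism, and our Lemma 2.1 is a form of their reduction to promised utility. Balseiro et al. (2018) determined the growth of the loss against full surplus extraction with the horizon, up to polylogarithmic factors, under a martingale utility constraint.

Mirrokni et al. (2020) introduced non-clairvoyant mechanisms and obtained a constant fraction of the optimal revenue. Deng et al. (2019) made this guarantee robust to estimation errors. Such guarantees allow a constant fraction of the welfare to be lost even when the clairvoyant seller loses almost nothing.

**Online Algorithms.** Our mechanism pays to avoid a risk until the payments prove that the optimum must have accepted it. This is the rent-or-buy principle (Karlin et al., 1988). The counting argument in Lemma 4.3 adapts the rank argument from the analysis of union-find (Tarjan, 1975). It is also related to shortcuts for range queries (Yao, 1982; Alon & Schieber, 1987).

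## 2. Preliminaries

A seller (he) offers one item in each of $T$ stages to an additive buyer (she). At stage $t$ she learns her value $v_t\sim F_t$ and submits a bid $b_t$, both in $[0,a_t]$. Values are independent, and the distributions are otherwise arbitrary. A mechanism specifies an allocation probability $x_t\in[0,1]$ and a payment $p_t\in\mathbb R$ as functions of the bids so far. The stage utility is $v_tx_t-p_t$.

**Incentive and Participation Constraints.** A mechanism is *dynamically incentive-compatible* (DIC) if, after every history, truthful bidding maximizes the stage utility plus the expected utility from bidding truthfully thereafter. It is *ex-post individually rational* (IR) if truthful bidding gives non-negative total utility for every sequence of values. All mechanisms below must satisfy both conditions.

**Semi-clairvoyant Environment.** The stages are divided into $W$ consecutive batches. The seller learns the length and the distributions of a batch when it begins. A *semi-clairvoyant* mechanism uses only the batches revealed so far, and must be DIC and ex-post IR on every instance $F$. It is *non-clairvoyant* if every batch has one stage.

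**Shortfall.** Let $\mathrm{Wel}(F)=\sum_t\mathbb E[v_t]$. The shortfall of a mechanism is $\mathrm{Wel}(F)$ minus its expected revenue. Let $\Gamma(F)$ be the infimum of the shortfall over mechanisms that know $F$ in advance. The shortfall of a mechanism is an upper bound on its regret against the clairvoyant optimum.

**Ackermann Functions.** Writing $\varphi^{(r)}$ for the $r$-fold iterate of $\varphi$, let
$$A_0(x)=x+1,\qquad A_{m+1}(x)=A_m^{(x+1)}(x),\qquad \alpha(y)=\min\{m\ge1:A_m(1)\ge y\}.$$

### 2.1. Allocation Policies

A *rule* is a non-decreasing function $x:[0,\infty)\to[0,1]$. Let $u(x;b)=\int_0^bx(s)\,ds$. The *loss* and the *deficit* of $x$ at stage $t$ are
$$c_t(x)=\mathbb E[v_t(1-x(v_t))],\qquad D_t(x;b)=\mathbb E[u(x;v_t)]-u(x;b).$$
The deficit is the drop in the buyer's balance if she pays her expected utility as an entry fee and then has value $b$.

A *policy* chooses each rule $x_t$ from the earlier bids. Its cumulative deficit $Y_t=\sum_{\tau\le t}D_\tau(x_\tau;b_\tau)$ is a mean-zero martingale under truthful bidding. Its *cost* is
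$$\sup_{b_1,\dots,b_T}Y_T+\mathbb E\sum_tc_t(x_t).$$
Since $Y_t$ is an average of values of $Y_T$, we have $0\le\sup Y_t\le\sup Y_T$.

**Lemma 2.1.** *(1) The allocations of a DIC and ex-post IR mechanism form a policy whose cost is at most the shortfall of the mechanism.*

*(2) Suppose that a policy satisfies $Y_t\le g_t$ for all $t$ and all bids, where $g_0=0$ and the numbers $g_t$ do not depend on the bids. Then the payments*
$$p_t=b_tx_t(b_t)+D_t(x_t;b_t)-(g_t-g_{t-1})$$
*give a DIC and ex-post IR mechanism with shortfall $g_T+\mathbb E\sum_tc_t(x_t)$.*

Thus $\Gamma(F)$ is the infimum of the cost, and it cannot decrease when stages are appended. The mechanism in (2) has the incentive properties of a bank account mechanism with balance $g_t-Y_t$. In particular, it is truthful for every discount factor, and the buyer's cumulative utility is non-negative after every stage.

## 3. Plans and Tests

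This section develops two tools. The first combines several ways of running a batch into one that is no riskier than any of them. The second certifies that the clairvoyant seller must accept a given risk. The proofs for this and the other sections are in the appendix.

Until Section 4.3, all distributions have finite support and all bids lie in the supports. We also assume that some *reference policy* has cost at most $1$. It is used only in the analysis.

### 3.1. Merging Plans

A *plan* $\pi$ is a policy for a single batch. Let $c(\pi)$ be its expected total loss, and let the mean-zero random variable $D(\pi)$ be its total deficit.

**Lemma 3.1.** *For any plans $\pi^1,\dots,\pi^R$ for the same batch, there is a plan $\pi$ with $c(\pi)\le\sum_rc(\pi^r)$ such that*
$$\mathbb Ef(D(\pi))\le\mathbb Ef(D(\pi^r))$$
*for every $r$ and every convex $f:\mathbb R\to\mathbb R\cup\{\infty\}$.*

We call $\pi$ the *merge* of the given plans.

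### 3.2. Tests

**Definition 3.2** (Test)**.** *Fix an integer level $j\ge2$ and let $n=2^j$. A test $(h,i)$ consists of a scale $h>0$ and a target $i\in\{j+1,j+2,\dots\}\cup\{\infty\}$. Its penalty function is*
$$f(\xi)=\begin{cases}e^{n\xi/h},&\xi\le10h,\\ e^{10n}+\exp(6\cdot2^i)\,(\xi/h-10),&\xi>10h,\end{cases}$$
*where the second line is $+\infty$ if $i=\infty$. The score of a plan is*
$$S(\pi)=e^{-2n}c(\pi)+\frac1n\ln\mathbb Ef(D(\pi)).$$
*A test started after batch $s$ is alive at batch $k$ if the minimum scores of batches $s+1,\dots,k$ sum to at most $2$. Otherwise it is dead.*

The penalty is increasing, and it is convex because $\exp(6\cdot2^i)\ge e^{12n}\ge ne^{10n}$. By Jensen's inequality, both terms of the score are non-negative. Whether a test is alive at batch $k$ is known as soon as that batch is revealed.

**Lemma 3.3.** *The minimum scores are attained. For a fixed level and start:*

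*(1) A dead test stays dead.*

*(2) If $(h,i)$ is alive, then so is every test $(h',i')$ with $h'\ge h$ and $i'\le i$.*

*(3) If $(h,i)$ is alive for all finite $i$, then so is $(h,\infty)$.*

Intuitively, a live test means that the seller can afford to make a jump of order $h$ in the deficit as rare as $\exp(-\Theta(2^i))$. A dead test means that the reference policy cannot afford this either.

To make the latter precise, let $Y^*_k$ be the cumulative deficit of the reference policy after batch $k$, and define
$$H_k(j)=\max\{\mathbb E[\Lambda Y_k^*]:0\le\Lambda\le\exp(2^j),\ \mathbb E\Lambda=1\}.$$
Here $\Lambda$ ranges over functions of the values in the first $k$ batches, and $j=\infty$ is allowed. This is a conditional value at risk: the mean deficit over the worst $\exp(-2^j)$ fraction of histories. It lies in $[0,1]$ and is non-decreasing in $j$. It is also non-decreasing in $k$, because $Y^*$ is a martingale.

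**Lemma 3.4.** *If a level-$j$ test $(h,i)$ started after batch $s$ is dead at batch $k$, then*
$$H_k(i+3)\ge H_s(j)+h/4.$$

In particular, the test $(8,\infty)$ never dies.

## 4. Semi-clairvoyant Mechanism

We now construct the mechanism. We first suppose that the seller knows an integer $K\ge1$ such that there are at most $J=A_K(1)$ batches. Section 4.3 removes this assumption and those of Section 3.

### 4.1. Phase Policy

The policy runs in phases of increasing level. A phase ends only after an unlikely deficit, so high levels are rarely reached and can tolerate large losses.

Each test that the policy enforces adds to its loss, so low levels must use few targets. We let
$$I_j=\begin{cases}\{A_m^{(r)}(j):0\le m<K,\ 1\le r\le j+1\}\cup\{\infty\},&j<J,\\ \{j+1,j+2,\dots\}\cup\{\infty\},&j\ge J.\end{cases}$$
The smallest element of $I_j$ is $j+1$.

**Definition 4.1** (Phase Policy)**.** *The policy may be started before any batch, and its first phase has level $2$. A phase of level $j$ that begins after batch $s$ starts fresh level-$j$ tests and handles each batch $k>s$ as follows.*

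*(1) Call a scale $h\in\{2^{-j},2^{-j+1},\dots,8\}$ alive if $(h,j+1)$ is alive. For each alive scale, let $i(h)$ be the largest $i\in I_j$ for which $(h,i)$ is alive. We say that the tests $(h,j+1)$ and $(h,i(h))$ are enforced.*

*(2) Choose a minimum-score plan for each enforced test, and run the merge of these plans. Let $D_k$ be the realized deficit of the batch, and let $X_k=D_{s+1}+\dots+D_k$.*

*(3) Let $h^*$ be the smallest alive scale. If $X_k\le10h^*$, the phase continues. Otherwise it ends, and the next level is chosen as follows:*

- *if $D_k>11h$ for some alive scale $h$, take the largest such $h$ and move to level $i(h)$;*
- *otherwise move to level $j+1$.*

Lemmas 3.3 and 3.4 show that $h^*$ and $i(h)$ exist. The next level is finite, because enforcing $(h,\infty)$ guarantees $D_k\le10h$. All choices of minimizers and merges are made independently of the bids.

### 4.2. Loss and Deficit

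**Lemma 4.2.** *The phase policy visits level $i\ge3$ with probability at most $3i(i+3)\exp(-4\cdot2^i)$. Its expected loss is $O(K)$.*

Ex-post IR requires a bound on the deficit for every bid sequence, however unlikely. Let $j_1<j_2<\cdots$ be the levels visited, and let $z_q$ be the successor of $j_{q+1}$ in $I_{j_q}$. Through a dead test, we charge the deficit of the $q$-th completed phase to the growth of $H$ between levels $j_q$ and $z_q+3$. The choice of targets limits how often the same growth is charged.

**Lemma 4.3.** *Every integer lies in at most $K+6$ of the intervals $[j_q,z_q+3)$.*

**Lemma 4.4.** *For every bid sequence, the cumulative deficit of the phase policy never exceeds $1300K$.*

### 4.3. Final Mechanism

The final mechanism rounds values to a fine grid and measures them in units of an estimate of $\Gamma$. It restarts the phase policy whenever this estimate or $K$ has to be doubled. Payments are given by Lemma 2.1.

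**Theorem 4.5.** *There are an absolute constant $C$ and a semi-clairvoyant mechanism, knowing neither $T$ nor $W$, whose shortfall on every instance $F$ with $W$ batches is at most $C\,\alpha(W)\,\Gamma(F)$.*

For comparison, consider $W$ one-item batches in which the value is $1/p$ with probability $p$ and $1/p+1$ otherwise. By (1) below, each batch alone has shortfall at least $1-p$. Allocating efficiently until the first low value, and posting the high price afterwards, costs at most $1+pW^2$. As $p\to0$, restarting in every batch therefore loses a factor of $W$.

**Corollary 4.6.** *For $T\ge2$, the regret of the mechanism against the clairvoyant optimum is $O\big(\alpha(W)\sqrt{\log T\cdot\sum_ta_t^2}\big)$.*

With $a_t=1$ and equal batches this is $\tilde O(\sqrt T)$, whereas $\mathcal V=\sqrt{WT}$. The corollary uses only a worst-case estimate of $\Gamma(F)$, so Theorem 4.5 can be much stronger on a given instance.

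## 5. Lower Bound

In this section we show that the factor $\alpha(W)$ is necessary, even for two-point distributions.

### 5.1. Semi-clairvoyant Environment

Fix a positive integer $d$. A *$p$-item* has the low value $L=1/(dp)$ with probability $p$ and the high value $L+1$ otherwise. For a rule $x$, let $y=\int_L^{L+1}x(s)\,ds$. Since $x(L)\le y$,
$$c(x)\ge(1-y)/d,\qquad D(x;L)=(1-p)\,y.\tag{1}$$
The seller must either accept a small loss or risk a deficit of about $1$.

The construction tracks a rare event on which the seller's deficit is already large. It offers items with rapidly increasing $p$ until he takes one more risk on that event, as he eventually must to keep his loss small. It then repeats on the smaller event where this risk goes badly. A clairvoyant seller declines only the last risk of each round. The earlier ones are so much rarer that he can stop taking risks once any of them goes badly.

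**Lemma 5.1.** *Let $d\ge2$ and $B=A_{3d+2}(1)$, and fix any division into at least $B$ batches. For every semi-clairvoyant mechanism there is an instance with $\Gamma(F)\le3$ on which its shortfall is at least $d/4$. The instance has at most $B$ items of non-zero value, and all values are at most $B$.*

Taking $d=\lfloor\alpha(W)/3\rfloor-1$ and dividing all values by $B$ gives the following.

**Theorem 5.2.** *Every semi-clairvoyant mechanism for $W$ batches has shortfall $\Omega(\alpha(W))\cdot\Gamma(F)$ on some instance with $\Gamma(F)>0$. This holds even if all values lie in $[0,1]$ and the batch boundaries are known in advance.*

### 5.2. Non-clairvoyant Environment

Both bounds also have a form that does not involve the horizon.

**Theorem 5.3.** *There is a non-clairvoyant mechanism whose revenue is at least*
$$\big(1-O(\varepsilon\alpha(1/\varepsilon))\big)\,\mathrm{Wel}(F)$$
*for every $\varepsilon\in(0,1]$ and every instance with $\Gamma(F)\le\varepsilon\,\mathrm{Wel}(F)$. Conversely, for every sufficiently small $\varepsilon$, every non-clairvoyant mechanism earns at most $\big(1-\Omega(\varepsilon\alpha(1/\varepsilon))\big)\mathrm{Wel}(F)$ on some such instance.*

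## 6. Conclusion

We showed that receiving forecasts in $W$ batches multiplies the value a seller fails to collect by $\Theta(\alpha(W))$ in the worst case. The result concerns the order of growth: our constants are large, and we make no claim about running time.

Several questions remain. The lower bound uses atoms of very small probability, so it does not rule out a constant ratio under the bounded-density assumption of Deng et al. (2020). It would also be interesting to find the ratio for several buyers, or for forecasts that are both late and inexact.

# Appendix

## A. Helper Lemmas

**Lemma A.1.** *For integers $x\ge1$, we have $A_m(x+1)\le A_{m+1}(x)$, and $A_m(x)\ge x^5$ if $m\ge3$. Moreover, $\alpha(2y)\le\alpha(y)+1$.*

*Proof.* By induction, $A_m(x)>x$ and $A_m(x)$ is increasing in both arguments. Hence $A_{m+1}(x)\ge A_m(A_m(x))$, which gives the first claim. Since $A_2(x)=2^{x+1}(x+1)-1\ge\max\{5x,2^x\}$, we have $A_3(x)\ge2^{5x}\ge x^5$. Finally, $A_1(x)=2x+1$ gives $A_{m+1}(1)\ge2A_m(1)$ for $m\ge1$. □

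**Lemma A.2.** *If $\Gamma(F)=0$, then every stage has a rule with zero loss and non-positive deficit at all bids.*

*Proof.* Given a policy, let $\bar x$ be its stage-$t$ rule averaged over the earlier values. Since $\mathbb EY_{t-1}=0$, we have $D_t(\bar x;0)=\mathbb E[Y_t(v_1,\dots,v_{t-1},0)]\le\sup Y_T$. The truthful one-shot auction with rule $\bar x$ has shortfall $c_t(\bar x)+D_t(\bar x;0)$, which is thus at most the cost of the policy.

So the optimal one-shot revenue is $\mathbb E[v_t]$. A posted price attains this optimum (Myerson, 1981). Its rule $x$ has $c_t(x)=0$ and $\mathbb Eu(x;v_t)=0$. □

**Lemma A.3.** *Let $\delta>0$, and let $\tilde F$ be obtained by rounding each $v_t$ down to a multiple $\tilde v_t$ of $\delta_t=2^{-t}\delta$.*

*(1) Every policy for $F$ yields a policy on the supports of $\tilde F$ whose cost is at most $\delta$ larger.*

*(2) Every policy on the supports of $\tilde F$ can be run online on $F$, with arbitrary bids. Its deficit and its expected loss at stage $t$ each increase by at most $\delta_t$.*

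*Proof.* (1) For a rule $x$, let $x^+(b)=x(b+\delta_t)$. Then $\tilde v_t(1-x^+(\tilde v_t))\le v_t(1-x(v_t))$. As $v_t$ varies, $u(x^+;\tilde v_t)-u(x;v_t)$ stays in an interval of length $\delta_t$, so the two deficits differ by at most $\delta_t$. Use the rule $\mathbb E[x_t^+\mid\tilde v_1,\dots,\tilde v_{t-1}]$ at stage $t$. By linearity and independence, the total deficit of this policy is a conditional expectation of a variable bounded by $\sup Y_T+\delta$.

(2) Set each rule to zero below the smallest support point of $\tilde F_t$, which changes nothing on the support. Apply the rule to the actual bid $b$. Record in the history the largest support point $\tilde b\le b$, or the smallest support point if there is none. Truthful bids are recorded as $\tilde v_t$ almost surely.

The deficit bound follows from $u(x;b)\ge u(x;\tilde b)$ and $\mathbb Eu(x;v_t)\le\mathbb Eu(x;\tilde v_t)+\delta_t$. The loss bound follows from $v_t(1-x(v_t))\le\tilde v_t(1-x(\tilde v_t))+\delta_t$. □

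## B. Omitted Proofs of Sections 2 and 3

### B.1. Proof of Lemma 2.1

(1) Let $U_t$ be the buyer's expected total utility under truthful bidding, given her first $t$ values. Fix the first $t-1$ values. DIC states that $U_t(v)\ge U_t(b)+(v-b)x_t(b)$ for all $v$ and $b$. Hence $x_t$ is non-decreasing and $U_t(v)=U_t(0)+u(x_t;v)$. We extend $x_t$ by $1$ beyond $a_t$.

Since $U_{t-1}=\mathbb E[U_t(v_t)]$, we get $U_t-U_{t-1}=-D_t$. Ex-post IR gives $0\le U_T=U_0-Y_T$ everywhere. The shortfall equals $U_0+\mathbb E\sum_tc_t(x_t)$, which proves the claim.

(2) The payment is the truthful one-shot payment $b_tx_t(b_t)-u(x_t;b_t)$ plus a term independent of $b_t$. The truthful stage utility is $g_t-g_{t-1}-D_t$, whose mean does not depend on the history. Backward induction gives DIC for every discount factor. The cumulative utility is $g_t-Y_t\ge0$, and its final mean is $g_T$. □

### B.2. Proof of Lemma 3.1

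We use the following form of Strassen's theorem (1965). If finitely supported variables $X,X'$ satisfy $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f:\mathbb R\to\mathbb R$, then they have a coupling with $\mathbb E[X'\mid X]=X$.

First consider two rules $z\le x$ at stage $t$. Both $X=D_t(z;v_t)$ and $N=D_t(x;v_t)-X$ are mean-zero non-increasing functions of $v_t$. For convex $f$ with right derivative $f'$, Chebyshev's association inequality gives
$$\mathbb Ef(X+N)\ge\mathbb Ef(X)+\mathbb E[f'(X)N]\ge\mathbb Ef(X).$$
Hence, from $v_t$ and fresh randomness, we can generate $v'_t\sim F_t$ with
$$\mathbb E[D_t(x;v'_t)\mid v_t]=D_t(z;v_t).\tag{2}$$
To do so, draw $X'$ from Strassen's coupling, and then draw $v'_t$ from $F_t$ conditioned on $D_t(x;v'_t)=X'$.

Now give each plan $\pi^r$ its own simulated history. At stage $t$, let $x_t^r$ be the rule it chooses, and let $z_t=\min_rx_t^r$ pointwise. Extend its history by a value $v_t^r$ generated as in (2) for the pair $z_t\le x_t^r$. Given all earlier real and simulated values, $v_t^r$ has law $F_t$. Each simulation therefore has the law of a truthful run of its plan.

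Let $\pi$ use the rule obtained by averaging $z_t$ given the earlier real values. Since $1-z_t\le\sum_r(1-x_t^r)$, we have $c(\pi)\le\sum_rc(\pi^r)$. Each real value is independent of everything generated before it. So (2) and linearity give
$$D(\pi)=\mathbb E\Big[\sum_tD_t(x_t^r;v_t^r)\ \Big|\ \text{all real values}\Big]$$
for each $r$. Jensen's inequality finishes the proof. □

### B.3. Proof of Lemma 3.3

The loss and the deficit of a rule are affine in its values at the support points and its averages between consecutive support points. These numbers range over a polytope. Plans thus form a compact set, on which the score is continuous for finite $i$ and lower semicontinuous for $i=\infty$. So the minima are attained.

Part (1) holds because scores are non-negative. For (2), the penalty is non-decreasing in $i$. Increasing $h$ has the same effect as shrinking the mean-zero variable $D(\pi)$, which cannot increase the mean of a convex function.

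For (3), fix a batch and write $S_i$ for the score with target $i$. Let $\pi$ be a limit point of minimizers as $i\to\infty$. By continuity and monotonicity, $S_{i'}(\pi)\le\lim_i\min S_i$ for every finite $i'$. Letting $i'\to\infty$ gives $\min S_\infty=\lim_i\min S_i$. Now sum over the finitely many batches. □

### B.4. Proof of Lemma 3.4

By Lemma 3.3(3) and the monotonicity of $H$, we may assume that $i$ is finite. Let $\Lambda$ attain $H_s(j)$.

Call a history through batch $s$ *good* if the conditional expected loss of the reference policy in batches $s+1,\dots,k$ is at most $2e^n$. Its total expected loss is at most $1$, and $\Lambda\le e^n$. Markov's inequality therefore gives $\mathbb E[\Lambda\mathbf 1_{\rm good}]\ge1/2$.

Condition on a good history. In batch $l>s$, the reference policy runs a plan $\pi_l$ determined by the past. Let $D_l$ be its deficit. With all sums and products starting at $s+1$, define
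$$M_l=\sum_{l'\le l}D_{l'},\qquad R_l=\sum_{l'\le l}\ln\mathbb E[f(D_{l'})\mid\text{past}],\qquad Z_l=e^{-R_l}\prod_{l'\le l}f(D_{l'}).$$
Then $M$ and $Z$ are martingales with means $0$ and $1$, and $R_l\ge0$.

Because the test is dead, every path satisfies $e^{-2n}\sum_lc(\pi_l)+R_k/n>2$. Since the history is good,
$$\Pr[R_k\le n]\le\Pr\Big[\sum_lc(\pi_l)>e^{2n}\Big]\le2e^{-n}.$$

Let $\sigma$ be the first $l$ with $M_l\notin[-h,h/2]$, or $k$ if there is none. Let $\mathcal E=\{M_\sigma>h/2\}$.

Outside $\mathcal E$, all increments up to $\sigma$ are at most $3h/2$, so $Z_\sigma=\exp(nM_\sigma/h-R_\sigma)\le e^{n/2}$. Moreover, $Z_\sigma\le e^{-n/2}$ unless $\sigma=k$ and $R_k\le n$. As $n\ge4$,
$$\mathbb E[Z_\sigma\mathbf 1_{\mathcal E^c}]\le3e^{-n/2}<1/2.$$

On $\mathcal E$, we have $D_\sigma\le M_\sigma+h$ and $M_\sigma/h>1/2$. Since $e^{10n}\le\frac12\exp(6\cdot2^i)$,
$$Z_\sigma\le e^{n/2}f(M_\sigma+h)\le\kappa_0M_\sigma/h,\qquad\text{where }\kappa_0=2\exp(n/2+6\cdot2^i).$$
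Together with $\mathbb EZ_\sigma=1$, these bounds give $\mathbb E[M_\sigma\mathbf 1_{\mathcal E}]\ge h/(2\kappa_0)$. By the definition of $\mathcal E$, this expectation is also at least $\Pr[\mathcal E]\,h/2$.

Let $\kappa=\min\{\kappa_0,1/\Pr[\mathcal E]\}$ and $\Lambda'=1+\kappa(\mathbf 1_{\mathcal E}-\Pr[\mathcal E])$. Then $0\le\Lambda'\le1+\kappa_0$ and $\mathbb E\Lambda'=1$. By optional stopping,
$$\mathbb E[\Lambda'M_k]=\kappa\,\mathbb E[M_\sigma\mathbf 1_{\mathcal E}]\ge h/2.$$

Set $\Lambda'=1$ on the histories that are not good, and remove the conditioning. The product $\Lambda\Lambda'$ has mean $1$. It is at most $e^n(1+\kappa_0)\le\exp(2^{i+3})$, since $2^i\ge2n$. Therefore
$$H_k(i+3)\ge\mathbb E[\Lambda\Lambda'(Y_s^*+M_k)]\ge H_s(j)+\tfrac h2\,\mathbb E[\Lambda\mathbf 1_{\rm good}]\ge H_s(j)+\tfrac h4.\qquad\square$$

## C. Omitted Proofs of Section 4

### C.1. Proof of Lemma 4.2

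Condition on the history at the start of a phase of level $j$. The plans of the phase do not depend on the bids. We may thus imagine that it continues to the last batch, with independent deficits $D_k$.

Fix a test $(h,i)$. In this paragraph, sums and products range over the batches in which it is enforced. The test is alive in all of them, so its minimizers have total loss at most $2e^{2n}$. By Lemma 3.1, we also have $\prod_k\mathbb Ef(D_k)\le e^{2n}$. The function $\chi(\xi)=f(\xi)-1-n\xi/h$ is non-negative, and it is non-decreasing for $\xi\ge0$. Since every $\mathbb Ef(D_k)\ge1$,
$$\sum_k\mathbb E\chi(D_k)=\sum_k\big(\mathbb Ef(D_k)-1\big)\le\prod_k\mathbb Ef(D_k)\le e^{2n}.\tag{3}$$

A move to level $i>j+1$ requires $D_k>11h$ while $(h,i)$ is enforced, for some $h$. We have $\chi(11h)\ge\exp(6\cdot2^i)$. By (3), this has probability at most $\exp(-5\cdot2^i)$ for each $h$.

A move to level $j+1$ requires $X_k>10h$ for a scale $h$ that is alive at batch $k$. The test $(h,j+1)$ has then been enforced throughout the phase. There are two possibilities.

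- Some batch deficit exceeded $10h$. Since $\chi(10h)\ge e^{10n}/2$, this has probability at most $2e^{-8n}$ by (3).
- No batch deficit did. Then the mean-one martingale $\prod_l f(D_l)/\mathbb Ef(D_l)$ exceeded $e^{8n}$. By the maximal inequality, this has probability at most $e^{-8n}$.

There are $j+4$ scales, and $8n=4\cdot2^{j+1}$. So for every $i>j$, the next level is $i$ with probability at most $3(j+4)\exp(-4\cdot2^i)$. Each level is visited at most once, and summing over $j<i$ proves the first claim.

For $j<J$, at most $|I_j|\le K(j+2)$ tests per scale are ever enforced. For $j\ge J$, there are at most $J\le j$ batches, so at most $j+1$ tests per scale are ever enforced. By Lemma 3.1, the loss of a level-$j$ phase is at most
$$2K(j+2)(j+4)\exp(2\cdot2^j).$$
Multiplying by the probability of visiting level $j$ and summing over $j\ge2$ gives $O(K)$. □

### C.2. Proof of Lemma 4.3

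Write the integer as $y+3$. We count the phases $q$ with $j_q\le y+3$ and $y<z_q$.

At most four of them have $j_{q+1}>y$. Indeed, at most three have $j_q>y$, and at most one has $j_q\le y<j_{q+1}$.

For each remaining phase, $j_{q+1}$ is the largest element of $I_{j_q}$ that is at most $y$. We distinguish three cases.

- Suppose $j_q\ge J$. Then $j_{q+1}=y$, which happens at most once.
- Suppose $j_q<J$ and $A_K(j_q)\le y$. Since $A_K(j_q)=A_{K-1}^{(j_q+1)}(j_q)$ belongs to $I_{j_q}$, we get $j_q<J\le j_{q+1}$. This also happens at most once.
- Suppose $j_q<J$ and $A_K(j_q)>y$. Define the *rank* of $q$ as the largest $m$ with $A_m(j_q)\le y$. It exists because $j_q+1\le y$, and it is less than $K$. Let $r$ be largest with $A_m^{(r)}(j_q)\le y$. As $A_{m+1}(j_q)>y$, we have $1\le r\le j_q$. Hence $j_{q+1}\ge A_m^{(r)}(j_q)$, and so $A_m(j_{q+1})>y$. Every later phase in this case therefore has smaller rank, and the case happens at most $K$ times.

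The total is at most $K+6$. □

### C.3. Proof of Lemma 4.4

Let the $q$-th completed phase consist of batches $s_q+1,\dots,s_{q+1}$. Let $X$ be its total deficit and $D$ the deficit of its last batch. Define
$$\Delta_q=H_{s_{q+1}}(z_q+3)-H_{s_q}(j_q)\ge0.$$
The smallest alive scale does not decrease during a phase, and the phase did not end earlier. Hence $X\le10h^*+D$, with $h^*$ taken at the last batch. We claim that
$$X\le21\cdot2^{-j_q}+168\Delta_q.\tag{4}$$

Suppose first that $D>11h$ for some alive scale, and let $h$ be the largest one. Since $(8,\infty)$ is enforced, $h<8$. The scale $2h$ is then alive, so $D\le22h$ and $X\le32h$. As $j_{q+1}=i(h)$, the test $(h,z_q)$ is dead. Lemma 3.4 gives $h\le4\Delta_q$, which proves (4).

Otherwise $X\le21h^*$. If $h^*=2^{-j_q}$, then (4) is immediate. If not, the test $(h^*/2,j_q+1)$ is dead, and hence so is $(h^*/2,z_q)$. Lemma 3.4 gives $h^*\le8\Delta_q$, and (4) follows.

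By Lemma 4.3, greedy coloring from left to right splits the intervals $[j_q,z_q+3)$ into at most $K+6$ classes of disjoint intervals. If $q<q'$ lie in one class, then $z_q+3\le j_{q'}$ and $s_{q+1}\le s_{q'}$. Therefore
$$H_{s_{q+1}}(z_q+3)\le H_{s_{q'}}(j_{q'}).$$
Since $H$ takes values in $[0,1]$, the $\Delta_q$ in each class sum to at most $1$.

At the end of any batch, an unfinished phase contributes at most $80$. The cumulative deficit is thus at most
$$80+21\sum_{j\ge2}2^{-j}+168(K+6)\le1300K.$$
Inside a batch, the cumulative deficit is a conditional expectation of its value at the end of the batch, so the same bound holds. □

### C.4. Proof of Theorem 4.5

Let $\Gamma_k$ be the optimal shortfall of the first $k$ batches. It is non-decreasing in $k$ and is known when batch $k$ begins. While $\Gamma_k=0$, use the rules of Lemma A.2 with $g_t=0$.

Let $\delta$ be the first positive $\Gamma_k$, and round as in Lemma A.3. From that batch on, let $G_k$ be the least power of two (possibly with negative exponent) exceeding $2\Gamma_k$. Let $K_k$ be the least power of two that is at least $\alpha(k)$. An *epoch* is a maximal run of batches with the same pair $(G,K)$.

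In each epoch, start a new phase policy with parameter $K$ on the rounded distributions, measuring values in units of $G$. Run it as in Lemma A.3(2).

Let $k$ be the last batch of an epoch. We have $k\le A_K(1)$ and $\Gamma_k+\delta<G$. By Lemma A.3(1), the first $k$ rounded batches have a reference policy of cost at most $G$. Lemmas 4.2 and 4.4 now apply. Apart from rounding, the epoch adds $O(GK)$ to the expected loss and at most $1300GK$ to the deficit. Over all epochs, rounding adds at most $\delta$ to each.

Let $g_t$ be $\delta$ plus the sum of $1300GK$ over the epochs begun by stage $t$. This depends only on the revealed distributions, so Lemma 2.1(2) gives a semi-clairvoyant mechanism. The product $GK$ at least doubles from one epoch to the next, and its last value is at most $8\alpha(W)\Gamma(F)$. The shortfall is therefore $O(\alpha(W)\Gamma(F))$. □

### C.5. Proof of Corollary 4.6

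We bound $\Gamma(F)$ by the argument of Deng et al. (2020, Lemma E.1). Let $\rho^2=\sum_ta_t^2$. Always allocate until $Y_t$ first exceeds $\rho\sqrt{\ln T}$, and never allocate afterwards.

The deficit is at most $\rho(1+\sqrt{\ln T})$. By the maximal form of Hoeffding's inequality, allocation stops with probability at most $T^{-2}$, so the expected loss is at most $\rho$. Thus $\Gamma(F)\le\rho(2+\sqrt{\ln T})$, and Theorem 4.5 gives the result. □

## D. Omitted Proofs of Section 5

### D.1. Proof of Lemma 5.1

**Construction.** Each item below is placed in its own batch, and all other stages have value zero. There are at most $d$ rounds. We maintain an integer $Q\ge d$ and an event $\mathcal E$, determined by the earlier values, with $\Pr[\mathcal E]\ge1/Q$. Initially $Q=d$ and $\mathcal E$ is the sure event.

When $r$ rounds remain, including the current one, let
$$\varphi=A_{2r+1},\qquad N=Q^3,\qquad Q_i=\varphi^{(2(N-i+1))}(Q),\qquad p_i=Q/Q_i\quad(1\le i\le N).$$
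By Lemma A.1, $\varphi(x)\ge x^5$, and in particular $p_i\le1/2$.

Present a $p_1$-item, then a $p_2$-item, and so on. Stop at the first item $i$ for which the mechanism's rule satisfies $\mathbb E[y\mid\mathcal E]\ge1/2$, and *mark* this item. Intersect $\mathcal E$ with the event that it has its low value, replace $Q$ by $Q_i$, and begin the next round. If none of the $N$ items is marked, the construction ends.

These choices depend only on the description of the mechanism and on the distributions already presented. They therefore define one fixed instance.

**Size.** We claim that with $r$ rounds remaining and parameter $Q$, the number of further items and all further numbers $Q_i$ are at most $A_{2r+3}(Q)$. This is trivial for $r=0$. For $r\ge1$, induction bounds them by
$$N+\varphi(Q_1)\le\varphi^{(2)}(Q_1)=\varphi^{(2Q^3+2)}(Q)\le A_{2r+2}(Q^5)\le A_{2r+3}(Q).$$
The last two steps use $2Q^3+2\le Q^5+1$ and $Q^5\le A_{2r+2}(Q)$.

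By Lemma A.1, $A_{2d+3}(d)\le B$. So there are at most $B$ items, and their high values $Q_i/(dQ)+1$ are at most $B$.

**Shortfall of the Mechanism.** If some round has no marked item, then by (1) its expected loss is at least
$$N\Pr[\mathcal E]/(2d)\ge Q^2/(2d)\ge d/2.$$

Otherwise, consider the mean of the cumulative deficit conditioned on the current event $\mathcal E$. Unmarked items leave it unchanged, because $\mathcal E$ is determined before their round. The value of a marked item is independent of the past. Conditioning on its low value therefore raises this mean by $(1-p_i)\,\mathbb E[y\mid\mathcal E]\ge1/4$. After $d$ rounds we obtain $\sup Y_T\ge d/4$.

In both cases, the shortfall is at least $d/4$ by Lemma 2.1(1).

**Clairvoyant Shortfall.** Post the low price on unmarked items until one of them receives a bid below its high value. Post the high price on all later items and on all marked items.

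A high price has loss $1/d$ and non-positive deficit. A low price has no loss and a deficit of at most $1$, which can be positive only at the bid that triggers the switch. Hence $\sup Y_T\le1$. The marked items lose at most $1$ in total.

The remaining expected loss is at most $\frac1d\sum p_im_i$, where the sum is over the unmarked items of all rounds and $m_i$ counts the items after item $i$ in the whole instance. If item $N$ of a round is unmarked, then $m_N=0$. For $i<N$, let $w=\varphi(Q_{i+1})\ge Q^5$. Any marked item of the same round has index at least $i+1$, so the size bound gives $m_i\le N+w\le2w$. Also $Q_i=\varphi(w)\ge w^5$. Therefore
$$p_im_i\le2Q/w^4\le1/N.$$
Each round contributes at most $1$ to the sum, so the remaining loss is at most $1$. Thus $\Gamma(F)\le3$.

Finally, (1) and Lemma A.2 show that $\Gamma(F)>0$, as Theorem 5.2 requires. □

### D.2. Proof of Theorem 5.3

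**Upper Bound.** Modify the phase policy so that it stops allocating on reaching any level $j\ge J$. The bound on the number of batches was used only at those levels, and it is no longer needed. Lemma 4.4 still holds.

Suppose instead that the welfare is at most $J$, in units of $G$. By Lemma 4.2, stopping adds an expected loss of at most
$$J\sum_{i\ge J}3i(i+3)\exp(-4\cdot2^i)=O(1).$$

Now follow Section C.4, taking $K_k$ to be the least power of two that is at least $\alpha(\mathrm{Wel}_k/G_k)$. Here $\mathrm{Wel}_k$ is the welfare of the first $k$ stages. While $G$ is fixed, $K_k$ is non-decreasing. The epochs with a given $G$ therefore contribute $O\big(G\,\alpha(\mathrm{Wel}(F)/G)\big)$ to the shortfall.

Every $G$ used is a power of two and is at most $4\varepsilon\,\mathrm{Wel}(F)$. By Lemma A.1, the shortfall is at most
$$O\Big(\varepsilon\,\mathrm{Wel}(F)\sum_{r\ge0}2^{-r}\big(\alpha(1/\varepsilon)+r\big)\Big)=O\big(\varepsilon\alpha(1/\varepsilon)\big)\,\mathrm{Wel}(F).$$

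**Lower Bound.** Let $d=\lfloor(\alpha(1/\varepsilon)-4)/3\rfloor$, which is at least $2$ for small $\varepsilon$. The instance of Lemma 5.1 has welfare at most $B^2\le A_{3d+3}(1)<1/\varepsilon$.

Append one item whose deterministic value brings the welfare to $3/\varepsilon$. Posting this value as the price adds no cost, so $\Gamma(F)\le3=\varepsilon\,\mathrm{Wel}(F)$. The mechanism's earlier rules are unchanged, so the cost of its policy is still at least $d/4$. Its shortfall is therefore at least $(d/12)\,\varepsilon\,\mathrm{Wel}(F)$. □
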